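# Lower Bounds for Kernel Classes in the Absence of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much the spectral error bound of Mendelson (2003) for the unit ball of a reproducing kernel Hilbert space can be improved when the labels are noise-free and the bounded target ranges over an ellipsoid aligned with the eigenfunctions. For kernels with bounded, overlapping eigenfunctions and regularly decaying eigenvalues, and input densities between $1/2$ and $3/2$, we compute the worst excess loss of empirical minimization up to constant factors and an additive $1/n$. No learner with values in the ball does better, even if it is told the target. For Sobolev classes on the torus we also find the optimal exponents for learners that know the (uniform) input measure and for learners that may leave the ball.

## 1. Introduction

This article asks how much the absence of noise is worth when a target is learned with a kernel class.

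Let $(\Omega,\mu)$ be a probability space and let $K(x,y)=\sum_{j\ge1}\lambda_j\phi_j(x)\phi_j(y)$, where $\lambda_1\ge\lambda_2\ge\dots>0$, the $\phi_j$ are orthonormal in $L_2(\mu)$, and $K(x,x)\le1$. With $\Phi(x)=(\sqrt{\lambda_j}\phi_j(x))_j\in\ell_2$, the kernel class is
$$H_K=\{\langle\beta,\Phi(\cdot)\rangle:|\beta|\le1\}.$$
The learner receives $(X_i,T(X_i))_{i=1}^n$, where $|T|\le1$ and the $X_i$ are independent with law $\nu$. Its output $f$ is judged by the excess loss
$$\mathcal E_{T,\nu}(f)=\int(f-T)^2d\nu-\min_{h\in H_K}\int(h-T)^2d\nu .$$
A learner is *proper* if its output always lies in $H_K$.

Put $\psi^2(r)=\sum_j\min\{r,\lambda_j\}$ and let $r_n$ be the positive solution of $\psi(r)=\sqrt n\,r$. Mendelson (2003) showed that for $\nu=\mu$ the empirical minimizer $\hat h$ has excess loss $O(r_n+1/n)$. His main theorem is stated for $[0,1]$-valued targets, but the proof uses only $|T|\le1$. Since the eigenvalues change by bounded factors, the same bound holds for all measures in
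$$\mathcal N=\{\nu:\ 1/2\le d\nu/d\mu\le3/2\}.$$

Although that paper works in the noise-free model, it points out that its argument applies equally to noisy labels. A wildly oscillating target can imitate noise, so a uniform gain requires some restriction on $T$. Given $1\ge a_1\ge a_2\ge\dots>0$, we consider
$$\mathcal T_a=\Big\{T=\sum_jc_j\phi_j:\ \sum_jc_j^2/a_j\le1,\ |T|\le1\Big\},$$
which may be far larger than $H_K$. We compare
$$E_n=\sup_{T\in\mathcal T_a}\sup_{\nu\in\mathcal N}\mathbb E\,\mathcal E_{T,\nu}(\hat h)\qquad\text{and}\qquad M_n=\sup_{T\in\mathcal T_a}\ \inf_{f\text{ proper}}\ \sup_{\nu\in\mathcal N}\mathbb E\,\mathcal E_{T,\nu}(f).$$
Clearly $M_n\le E_n$. In $M_n$ the learner is chosen after the target, so it knows $T$ and is ignorant only of $\nu$.

**Definition 1.1** *The kernel is $B$-regular, $B\ge1$, if for all $i,j,k\ge1$,*
$$|\phi_j|\le B,\qquad\int\phi_i^2\phi_j^2\,d\mu\ge1/B,\qquad\sum_{l>k}\lambda_l\le Bk\lambda_k .$$

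The real trigonometric system on a torus satisfies the first two conditions with $B=2$. The third holds for exponential decay and for $\lambda_j\asymp j^{-1/p}$, $0<p<1$. Our main result is the following.

**Theorem 1.2** *Let $K$ be $B$-regular, and set*
$$\omega(r)=\sup_j\min\Big\{a_j,\frac{r^2}{\lambda_j}\Big\},\qquad R_n=\sup_{r>0}\min\Big\{r,\ \frac{\omega(r)\psi^2(r)}{nr}\Big\}.$$
*Then, for every $n$,*
$$c_B\Big(R_n+\frac1n\Big)\le M_n+\frac1n\le E_n+\frac1n\le C_B\Big(R_n+\frac1n\Big).$$
*If $\mathcal T_a\setminus H_K$ contains a multiple of some $\phi_j$ with $j\ge2$, then also $\inf_n nM_n>0$.*

If $a_j\equiv1$ then $\omega\equiv1$ and $R_n=r_n$. In that case Mendelson's bound cannot be improved by a proper learner, even one that knows the target. For his example $\lambda_j=e^{-j}$, with trigonometric eigenfunctions and $a_j=j^{-b}$, the rate $(\log n)/n$ is replaced by the sharp rate $(\log n)^{(1-b)_+}/n$.

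For polynomial decay the gain is polynomial. Fix $0<s<1$ and write $\mathcal T^s$ for the class with $a_j=\lambda_j^s$. Throughout,
$$\theta=\frac{2s}{1+s}.$$

**Theorem 1.3** *Let $0<p,s<1$ and let $\mu$ be the uniform measure on the $d$-dimensional torus. Suppose that $(\phi_j)$ is the real trigonometric system, and that the eigenvalues at frequency $z\in\mathbb Z^d$ are of order $(1+|z|)^{-d/p}$. For targets in $\mathcal T^s$ and all large $n$, the following hold with constants depending on $K$ and $s$.*

1. *$M_n\asymp E_n\asymp n^{-e_1}$, where $e_1=\dfrac1{1+(p-\theta)_+}$.*
2. *If $\nu=\mu$, the minimax expected excess loss of proper learners is of order $n^{-e_2}$, where $e_2=\dfrac{p+s}{p(1+p)}$.*
3. *Whether $\nu=\mu$ or $\nu$ is an unknown member of $\mathcal N$, the minimax expected excess loss of arbitrary learners is of order $n^{-e_3}$, where $e_3=\dfrac{p+2s}{p(1+p+s)}$.*

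*In parts 2 and 3 the learner knows $s$ but not the target.*

Here $r_n\asymp n^{-1/(1+p)}$, and cross-multiplication shows that $1/(1+p)<e_1<e_2<e_3$. For instance, let $H_K$ be a Sobolev ball of order one on the circle, and let the target have a third of a derivative in $L_2$, so that $p=1/2$ and $s=1/3$. The four exponents are then $2/3$, $1$, $10/9$ and $14/11$. A third of a derivative is exactly what empirical minimization needs to reach the rate $1/n$.

The size of the gain is not a function of the spectrum alone.

**Theorem 1.4** *Let $0<p,s<1$, $p\le\alpha\le1$ and $\kappa=\min\{p,(\alpha-\theta)_+\}$. Suppose that*
$$\lambda_j\le Bj^{-1/p}\quad(j\ge1),\qquad\sum_j\frac{\lambda_j\phi_j^2}{\lambda_j+r}\le Br^{-\alpha}\quad(0<r\le1).$$
*Then $E_n=O(n^{-1/(1+\kappa)})$ for targets in $\mathcal T^s$. Conversely, there is a kernel with $\lambda_j\asymp j^{-1/p}$ which satisfies these assumptions for some $B$ and has $M_n\ge cn^{-1/(1+\kappa)}$ for all large $n$.*

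For $\alpha=1$ the second assumption is automatic, and the exponent is $\max\{1/(1+p),(1+s)/2\}$. Thus, when $s\le(1-p)/(1+p)$, Mendelson's exponent is the best that the eigenvalue decay can guarantee for a proper learner with unknown $\nu$.

Let us compare these statements with earlier work. The lower bounds of Caponnetto and De Vito (2007), Shamir (2015) and Yang et al. (2017) rely on noisy labels. Work on targets outside the kernel space, with noise (Fischer and Steinwart, 2020; Zhang et al., 2023) or without it (Krieg, 2019; Long et al., 2024), measures the distance to $T$ rather than the excess loss over a fixed ball. In the setting of Theorem 1.3, noiseless recovery gives the exponent $s/p$, which is smaller than $e_2$ and tends to zero with $s$.

The closest upper bound we know is that of Vaškevičius and Zhivotovskiy (2023), who control constrained least squares by leverage scores weighted with the residual. Theorem 2.1 below is a variant of their estimate. It also uses the curvature of the ball, a known source of fast rates (Huang et al., 2017). Our upper bounds come from the observation that one of these two effects is always available: if the constraint is only weakly active, the residual is small. Proper learning with known labels was studied for classification by Ben-David and Ben-David (2011).

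Section 2 contains the upper bounds for the empirical minimizer. In Section 3 we prove the matching lower bounds, by hiding a slowly varying signal in the correlation between the density and a rapidly oscillating target. Section 4 treats parts 2 and 3 of Theorem 1.3.

### 1.1 Technical Preliminaries

We write $\|\cdot\|$ and $\|\cdot\|_\nu$ for the norms of $L_2(\mu)$ and $L_2(\nu)$, and $\|\cdot\|_K$ for the norm whose unit ball is $H_K$. The orthogonal projection of $L_2(\mu)$ onto the span of $\phi_1,\dots,\phi_j$ is $P_j$, with $P_0=0$. The values of the constants $c,C$ may vary between occurrences.

We need two standard tools.

**Lemma 1.5** *Let $z_1,\dots,z_n$ be independent copies of a random vector $z\in\ell_2$ with $|z|^2\le L$, where $L\ge1$, and $\mathbb Ez\otimes z\preceq I$. With probability at least $1-8Le^{-n/(10L)}$,*
$$\mathbb Ez\otimes z-\frac1n\sum_iz_i\otimes z_i\preceq\frac12I .$$

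**Proof.** Theorem 7.7.1 of Tropp (2015) gives the following. If $Y_i$ are independent centred symmetric matrices of norm at most $L$, $\sum\mathbb EY_i^2\preceq V$ and $v=\|V\|$, then for $t\ge\sqrt v+L/3$,
$$\Pr\Big\{\lambda_{\max}\Big(\sum Y_i\Big)\ge t\Big\}\le\frac{4\operatorname{tr}V}{v}\exp\Big(-\frac{t^2/2}{v+Lt/3}\Big).$$
Apply this with $t=n/2$ to finite-dimensional compressions of $Y_i=\mathbb Ez\otimes z-z_i\otimes z_i$, and let the dimension grow. For $V$, take $nL\,\mathbb Ez\otimes z$ with its top eigenvalue raised to $nL$, so that $\operatorname{tr}V/v\le2L$. The condition on $t$ holds if $n\ge20L$, and otherwise the claim is empty. ∎

**Lemma 1.6** *Let $\varepsilon$ be uniform on $\{-1,1\}^k$. Given $\varepsilon$, let $X=(X_1,\dots,X_n)$ be an independent sample from the probability measure $(1+u_\varepsilon)\mu$. Then*
$$\sum_i\mathbb E\big(\mathbb E[\varepsilon_i|X]\big)^2\le2n\,\mathbb E\|u_\varepsilon\|^2.$$

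**Proof.** By Pinsker's inequality, the $i$-th term is at most twice the mutual information $I(\varepsilon_i;X)$. By independence, $\sum_iI(\varepsilon_i;X)\le I(\varepsilon;X)$. The latter is at most $n\,\mathbb E\,\mathrm{KL}((1+u_\varepsilon)\mu\,\|\,\mu)\le n\,\mathbb E\|u_\varepsilon\|^2$. ∎

## 2. The Empirical Minimizer

Fix $T$ and $\nu$. Let $h^*=\langle\beta^*,\Phi\rangle$ be a best approximation of $T$ in $H_K$ with respect to $\nu$, and set
$$\xi=T-h^*,\qquad\gamma=|\mathbb E_\nu\xi\Phi|,\qquad\Sigma=\mathbb E_\nu\Phi\otimes\Phi,\qquad\Lambda_r=\langle(\Sigma+r)^{-1}\Phi,\Phi\rangle .$$
The number $\gamma$ is the Lagrange multiplier of the norm constraint.

**Theorem 2.1** *Let $r\ge\gamma$, $r>0$, and let $L\ge1$ be an upper bound on $\Lambda_r$. Then*
$$\mathbb E\,\mathcal E_{T,\nu}(\hat h)\le\frac{16}n\mathbb E_\nu\xi^2\Lambda_r+12(r-\gamma)+32Le^{-n/(10L)} .$$

**Proof.** Optimality of $\beta^*$ gives $\mathbb E_\nu\xi\Phi=\gamma\beta^*$, with $|\beta^*|=1$ if $\gamma>0$. Write $\hat h=\langle\beta^*+\Delta,\Phi\rangle$ and let $\mathcal E$ be its excess loss. Since $|\beta^*+\Delta|\le1$,
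$$\mathcal E=\langle\Sigma\Delta,\Delta\rangle+m,\qquad m=-2\gamma\langle\beta^*,\Delta\rangle\ge\gamma|\Delta|^2. \tag{2.1}$$
As $|\Delta|\le2$, we have $r|\Delta|^2\le m+4(r-\gamma)$.

Let $\hat\Sigma$ be the empirical version of $\Sigma$, and put $\zeta=\frac1n\sum_i\xi(X_i)\Phi(X_i)-\gamma\beta^*$ and $Z=|(\Sigma+r)^{-1/2}\zeta|$. Comparing the empirical losses of $\hat h$ and $h^*$,
$$\langle\hat\Sigma\Delta,\Delta\rangle+m\le2\langle\zeta,\Delta\rangle\le4Z^2+\tfrac14\langle(\Sigma+r)\Delta,\Delta\rangle\le4Z^2+\tfrac14\mathcal E+(r-\gamma).$$
By Lemma 1.5 for $z=(\Sigma+r)^{-1/2}\Phi(X)$, we have $\hat\Sigma\succeq(\Sigma-r)/2$ outside an event of probability at most $8Le^{-n/(10L)}$. In that case the left side is at least $\mathcal E/2-2(r-\gamma)$, whence $\mathcal E\le16Z^2+12(r-\gamma)$. It remains to note that $\mathbb EZ^2\le\mathbb E_\nu\xi^2\Lambda_r/n$ and that always $\mathcal E\le4$. ∎

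**Remark 2.2** Suppose that $(\phi_j)$ is complete and $\nu=\mu$. If $T\notin H_K$ then $\gamma>0$, and $r=\gamma$ gives the rate $O(1/n)$. If $T\in H_K$ then $\xi=0$, and $r=30n^{-1}\log n$, $L=1/r$ give $O(n^{-1}\log n)$. So, whatever the spectrum, no fixed target exhibits a polynomially slower rate under $\mu$.

The next lemma shows that a small multiplier forces a small residual.

**Lemma 2.3** *If $T\in\mathcal T_a$, $\nu\in\mathcal N$, $r\ge\gamma$ and $r>0$, then $\|\xi\|_\nu^2\le96(\omega(r)+r)$.*

**Proof.** Put $b_j=\max\{a_j,\lambda_j\}$. Then $\|\xi-P_j\xi\|\le2\sqrt{b_{j+1}}$, and
$$\mathbb E_\nu\xi P_j\xi\le\gamma\|P_j\xi\|_K\le r\|\xi\|/\sqrt{\lambda_j}.$$
Hence
$$\tfrac12\|\xi\|^2\le\mathbb E_\nu\xi(\xi-P_j\xi)+\mathbb E_\nu\xi P_j\xi\le\big(3\sqrt{b_{j+1}}+r/\sqrt{\lambda_j}\big)\|\xi\|,$$
where the last term is absent if $j=0$.

The sequence $b_i\lambda_i$ is non-increasing and tends to zero. Let $j$ be the number of its terms exceeding $r^2$. Then both $b_{j+1}$ and $r^2/\lambda_j$ have the form $\min\{b_i,r^2/\lambda_i\}$, which is at most $\max\{\omega(r),r\}$. Thus $\|\xi\|^2\le64\max\{\omega(r),r\}$, and $\|\xi\|_\nu^2\le\frac32\|\xi\|^2$. ∎

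For $\nu\in\mathcal N$ we have $\Sigma\succeq\frac12\operatorname{diag}(\lambda_j)$, and therefore
$$\Lambda_r\le2\sum_j\frac{\lambda_j\phi_j^2}{\lambda_j+r},\qquad\mathbb E_\nu\Lambda_r\le\frac{3\psi^2(r)}r. \tag{2.2}$$

**Proof of the upper bound in Theorem 1.2.** Let $\tau_k=\sum_{j>k}\lambda_j$. Regularity gives
$$\tau_{k-1}\ge\Big(1+\frac1{Bk}\Big)\tau_k\ge\Big(1+\frac1k\Big)^{1/B}\tau_k.$$
Since $\tau_0\le1$, it follows that $\tau_k\le(k+1)^{-1/B}$. Taking $k=\lfloor r^{-B/(B+1)}\rfloor$, we get $\psi^2(r)/r\le k+\tau_k/r\le2r^{-B/(B+1)}$.

Apply Theorem 2.1 with $r=\gamma+R_n+1/n$. By (2.2), $\Lambda_r\le2B^2\psi^2(r)/r$. So we may take $L=4B^2n^{B/(B+1)}$, and the exponential term is at most $C_B/n$. Because $r>R_n$, the definition of $R_n$ forces $\omega(r)\psi^2(r)/(nr)\le R_n$. Lemma 2.3 and $\psi^2\le1$ now yield
$$\frac1n\mathbb E_\nu\xi^2\Lambda_r\le192B^2\Big(R_n+\frac1n\Big).\qquad∎$$

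**Proof of the upper bound in Theorem 1.4.** A minimum is at most any weighted geometric mean, so $\min\{\lambda^s,r^2/\lambda\}\le r^\theta$, and thus $\omega(r)\le r^\theta$. For $\gamma\le r\le1$, combine (2.2) once with $|\xi|\le2$ and once with Lemma 2.3:
$$\mathbb E_\nu\xi^2\Lambda_r\le C\min\{r^{-p},r^{\theta-\alpha}\}\le Cr^{-\kappa}.$$
For $r>1$ the left side is at most $4$. Apply Theorem 2.1 with $r=\gamma+n^{-1/(1+\kappa)}$ and $L=Cn^{\alpha/(1+\kappa)}$. Since $\kappa>0$ when $\alpha=1$, we always have $\alpha<1+\kappa$, and the exponential term is negligible. ∎

## 3. Lower Bounds for a Known Target

All our lower bounds on $M_n$ follow from one statement, which requires no regularity of the kernel. Its target is a multiple of a single eigenfunction.

**Theorem 3.1** *Let $r,\rho,\sigma>0$ and $0<\eta\le1$. Let $I$ be a set of $k\ge1$ indices with $\lambda_i\ge r$ for $i\in I$, and let $j\notin I$ satisfy $\lambda_j\le r$ and $\rho\sqrt{\lambda_j}\le r$. Put $\xi=\rho\phi_j$ and $Q=\sum_{i\in I}\phi_i^2$, and assume that*
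$$|\xi|\le\sigma,\qquad\int\xi^2Q\,d\mu\ge\eta\sigma^2k,\qquad Q\le n/\eta .$$
*Then, for $T=(\sqrt{\lambda_j}+\rho)\phi_j$ and every proper learner $f$,*
$$\sup_{\nu\in\mathcal N}\mathbb E\,\mathcal E_{T,\nu}(f)\ge\frac{\eta^5}{32000}\min\Big\{r,\frac{\sigma^2k}n\Big\}.$$

**Proof.** *The measures.* Set
$$\delta^2=\min\Big\{\frac{\eta^3}{800n},\frac r{\sigma^2k}\Big\},\qquad b=\frac{n\delta^2}\eta\le\frac{\eta^2}{800}.$$
For $\varepsilon$ uniform on $\{-1,1\}^I$, let $g_\varepsilon=\sum_{i\in I}\varepsilon_i\phi_i$ and $v_\varepsilon=\delta\xi g_\varepsilon/\sigma$. Since $j\notin I$, the function $v_\varepsilon$ has $\mu$-mean zero. Obtain $u_\varepsilon$ by clipping $v_\varepsilon$ to $[-1/4,1/4]$ and then subtracting the mean. Then $\nu_\varepsilon=(1+u_\varepsilon)\mu$ belongs to $\mathcal N$, and $\|u_\varepsilon\|^2\le\|v_\varepsilon\|^2\le\delta^2k$.

Let $e_\varepsilon=u_\varepsilon-v_\varepsilon$, the centred clipping error. Since $(|v|-1/4)_+\le v^2$ and $\mathbb E_\varepsilon g_\varepsilon^4\le3Q^2$,
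$$\mathbb E\|e_\varepsilon\|^2\le3\delta^4\int Q^2d\mu\le3b\delta^2k. \tag{3.1}$$

Put $h_0=\sqrt{\lambda_j}\phi_j$, so that $T-h_0=\xi$. For $h\in H_K$, $\Delta=h-h_0$ and $|u|\le1/2$, define the gain of $h$ over $h_0$ by
$$G_u(h)=\int\big(\xi^2-(T-h)^2\big)(1+u)\,d\mu=\int(2\xi\Delta-\Delta^2)(1+u)\,d\mu .$$
For every $h\in H_K$,
$$\mathcal E_{T,\nu_\varepsilon}(f)\ge G_{u_\varepsilon}(h)-G_{u_\varepsilon}(f). \tag{3.2}$$

*The gain of the learner.* For $h=\langle\beta,\Phi\rangle\in H_K$ we have $\int\xi\Delta\,d\mu=\rho\sqrt{\lambda_j}(\beta_j-1)\le0$. This is where properness is used. It follows that
$$G_u(h)\le2\sigma\|u\|\|\Delta\|-\tfrac12\|\Delta\|^2\le2\sigma^2\|u\|^2 .$$
Let a bar denote conditional expectation given the sample. Then $\bar u=(\delta\xi/\sigma)\sum_i\bar\varepsilon_i\phi_i+\bar e$, so Lemma 1.6 and (3.1) give
$$\mathbb E\|\bar u\|^2\le2\delta^2\cdot2n\delta^2k+6b\delta^2k\le10b\delta^2k.$$
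As $G_u$ is affine in $u$,
$$\mathbb EG_{u_\varepsilon}(f)=\mathbb EG_{\bar u}(f)\le20b\sigma^2\delta^2k\le\eta^2\sigma^2\delta^2k/40. \tag{3.3}$$

*The gain of a competitor that knows $\varepsilon$.* Let $t=\eta\sigma\delta/10$ and $y=t^2\sum_{i\in I}\lambda_i^{-1}$. Then $y\le t^2k/r\le1$. The function
$$h_\varepsilon=(1-y)h_0+tg_\varepsilon$$
has $\|h_\varepsilon\|_K^2=(1-y)^2+y\le1$. For $\Delta=tg_\varepsilon-yh_0$,
$$\int\xi\Delta\,d\mu=-y\rho\sqrt{\lambda_j}\ge-t^2k,\qquad\|\Delta\|^2=t^2k+y^2\lambda_j\le2t^2k .$$
Averaging over the signs, and using (3.1) for the second estimate,
$$\mathbb E\int\xi\Delta v_\varepsilon\,d\mu=\frac{t\delta}\sigma\int\xi^2Q\,d\mu\ge\eta t\delta\sigma k,\qquad\mathbb E\Big|\int\xi\Delta e_\varepsilon\,d\mu\Big|\le\sqrt{6b}\,t\delta\sigma k\le\frac\eta2t\delta\sigma k .$$
Consequently
$$\mathbb EG_{u_\varepsilon}(h_\varepsilon)\ge\eta t\delta\sigma k-5t^2k=\eta^2\sigma^2\delta^2k/20.$$
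By (3.2) and (3.3), the average excess loss is at least $\eta^2\sigma^2\delta^2k/40$. Substituting $\delta$ completes the proof. ∎

**Proof of the lower bounds in Theorem 1.2.** Fix $r$ and $j$, and put $m=\min\{a_j,r^2/\lambda_j\}\le1$. It suffices to show that
$$M_n+\frac1n\ge c_B\min\Big\{r,\frac{m\psi^2(r)}{nr}\Big\}. \tag{3.4}$$
Let $k_r=\#\{i:\lambda_i\ge r\}$. Regularity at the index $k_r+1$ gives $\psi^2(r)/r\le(B+1)(k_r+1)$. If $k_r=0$ or $m\le4B^2r$, the minimum in (3.4) is at most $4B^2/n$, and we are done.

Otherwise take $\rho=\sqrt m/(2B)$. Then $\lambda_j\le r^2/m<r<\rho^2$, so $j>k_r$, and $\rho\sqrt{\lambda_j}\le r$. The coefficient of $T=(\sqrt{\lambda_j}+\rho)\phi_j$ is at most $\sqrt m/B$, so $T\in\mathcal T_a$. Theorem 3.1 applies with
$$k=\min\{k_r,n\},\qquad I=\{1,\dots,k\},\qquad\sigma=B\rho,\qquad\eta=B^{-3},$$
and gives $M_n\ge c_B\min\{r,mk/n\}$. If $k=n$ this minimum is $r$. If $k=k_r$ then $k\ge\psi^2(r)/(2(B+1)r)$. In both cases (3.4) follows.

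For the last assertion, note that $(\sqrt{\lambda_j}+\rho)\phi_j\in\mathcal T_a$ for all small $\rho>0$. Fix such a $\rho$ with $\rho\sqrt{\lambda_j}\le\lambda_1$, and apply Theorem 3.1 with $I=\{1\}$, $r=\lambda_1$, $\sigma=B\rho$ and $\eta=B^{-3}$. ∎

**Proof of Theorem 1.3, part 1.** We have $\lambda_j\asymp j^{-1/p}$, so the kernel is regular and $\psi^2(r)/r\asymp r^{-p}$ for $r\le1$. Choosing $j$ with $\lambda_j\asymp r^{2/(1+s)}$ shows that $\omega(r)\asymp r^\theta$ for $r\le1$. The scales $r>1$ contribute at most $1/n$ to $R_n$. Hence $R_n+1/n\asymp n^{-e_1}$. Finally, $2\sqrt{\lambda_j}\phi_j\in\mathcal T^s\setminus H_K$ for large $j$, so the additive $1/n$ in Theorem 1.2 can be absorbed. ∎

To attain the bound of Theorem 1.4, we concentrate the residual on a small set which carries many eigenfunctions.

**Proof of the lower bound in Theorem 1.4.** If $\kappa=0$, a kernel from Theorem 1.3 will do. Assume $\kappa>0$ and put
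$$q=\alpha-\kappa=\max\{\alpha-p,\theta\}\in[\theta,1).$$
Let $t_l=2^{-l}$ for $l\ge l_0$, where $l_0$ is so large that $\sum t_l^q\le1/2$ and $t_l^{1-q}\le1/16$.

In $[0,1]$ with Lebesgue measure, take consecutive intervals $A_l$ of length $t_l^q$, starting from $0$. Split $A_l$ into $k_l=\lceil t_l^{-\kappa}\rceil$ equal cells. The kernel has the following orthonormal eigenfunctions:

- the normalized indicators of the cells of $A_l$, each with eigenvalue $t_l/16$;
- the function $\chi_l$, supported on $A_l$ and equal to $\pm t_l^{-q/2}$ on the two halves of each cell, with eigenvalue $t_l^{2-q}$;
- the normalized trigonometric system of the remaining interval, with eigenvalues $c_0j^{-1/p}$ for a small $c_0>0$.

The squares of the indicators at level $l$ sum to $Q_l\le2t_l^{-\alpha}$. So on $A_l$ we have $K(x,x)\le t_l^{1-\alpha}/8+t_l^{2-2q}\le1$. Using $\lambda/(\lambda+r)\le(\lambda/r)^\alpha$ and $q\le\alpha$, we also get $\sum_j\lambda_j\phi_j^2/(\lambda_j+r)\le3r^{-\alpha}$ there. On the remaining interval, $K(x,x)\le1$ for small $c_0$, and this sum is $O(r^{-p})$. Since $0<\kappa\le p$, the number of eigenvalues above a small $r$ is of order $r^{-p}$. Thus $\lambda_j\asymp j^{-1/p}$.

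For large $n$, choose $l$ with $n^{-1/(1+\kappa)}\le t_l<2n^{-1/(1+\kappa)}$. Apply Theorem 3.1 with $\phi_j=\chi_l$, with $I$ indexing the indicators at level $l$, and with
$$r=t_l/16,\qquad\rho=t_l^{q/2}/16,\qquad\sigma=1/16,\qquad\eta=1/2 .$$
Its hypotheses hold because $\lambda_j\le r=\rho\sqrt{\lambda_j}$, $|\xi|=\sigma$ on $A_l$, and $Q_l\le2n$. Also $\sqrt{\lambda_j}\le\rho$, so $|T|\le1/8$. Since $q\ge\theta$ is equivalent to $q\ge s(2-q)$, the squared coefficient of $T$ is at most $t_l^q\le\lambda_j^s$. Hence $T\in\mathcal T^s$, and
$$M_n\ge c\min\{t_l,\ t_l^{-\kappa}/n\}\ge cn^{-1/(1+\kappa)}.\qquad∎$$

## 4. Knowing the Measure and Leaving the Class

Throughout this section $K$ is as in Theorem 1.3, $n$ is large, and constants may depend on $K$ and $s$. By (2.2), $\Lambda_r\le Cr^{-p}$.

Both upper bounds use the following estimate of a function $e$ from its values at $m$ fresh sample points:
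$$S_Ne=\frac1m\sum_{l=1}^me(X_l)\sum_{j\le N}\phi_j(X_l)\phi_j .$$
Write $\pi=d\nu/d\mu$. Since $\phi_j^2\le2$,
$$\mathbb ES_Ne=P_N(\pi e),\qquad\mathbb E\|S_Ne-P_N(\pi e)\|^2\le\frac{2N}m\|e\|_\nu^2. \tag{4.1}$$

**Proof of the upper bound in part 2.** We first approximate $T$ by the multilevel method of Krieg (2019). Fix an integer $A\ge2^{2+s/p}$. Let $f_0=0$ and $f_l=f_{l-1}+S_{2^l}(T-f_{l-1})$, using $A2^l$ fresh points at step $l$. By (4.1),
$$\mathbb E\|T-f_l\|^2\le\lambda_{2^l+1}^s+\frac2A\mathbb E\|T-f_{l-1}\|^2.$$
By induction the left side is at most $C2^{-ls/p}$. Half of the sample therefore yields $f$ with $\mathbb E\|T-f\|^2\le Cn^{-s/p}$.

With $m=\lfloor n/2\rfloor$ further points, form
$$\hat b=\mathbb E_\mu f\Phi+\frac1m\sum_l(T-f)(X_l)\Phi(X_l),$$
and minimize $\langle\Sigma\beta,\beta\rangle-2\langle\hat b,\beta\rangle$ over $|\beta|\le1$. Let $\beta^*+\Delta$ be the minimizer, $\mathcal E$ its excess loss, and $\zeta=\hat b-\mathbb E_\mu T\Phi$. By (2.1), for every $r>0$,
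$$\mathcal E\le2\langle\zeta,\Delta\rangle\le2|(\Sigma+r)^{-1/2}\zeta|^2+\tfrac12(\mathcal E+4r).$$
Given $f$, the vector $\zeta$ is a centred empirical mean. Hence $\mathbb E\,\mathcal E\le Cr^{-p}n^{-1-s/p}+4r$. Take $r=n^{-e_2}$. ∎

An improper learner can use $S_N$ with $N$ much larger than the sample size. This removes only a small fraction of the residual, but that fraction pays for most of the error of the empirical minimizer.

**Lemma 4.1** *Let $\nu\in\mathcal N$, $N\ge m$ and $t=m/(24N)$. For every $e\in L_2(\mu)$,*
$$\mathbb E\|e-tS_Ne\|_\nu^2\le(1-t/8)\|e\|_\nu^2+t\|e-P_Ne\|^2 .$$

**Proof.** Put $A=\|P_N(\pi e)\|$ and $\delta=\|e-P_Ne\|$. By (4.1),
$$\mathbb E\|e-tS_Ne\|_\nu^2\le\|e\|_\nu^2-2tA^2+\tfrac32t^2\Big(A^2+\frac{2N}m\|e\|_\nu^2\Big)\le(1+t/8)\|e\|_\nu^2-tA^2 .$$
On the other hand,
$$\|e\|_\nu^2=\int\pi e\,P_Ne\,d\mu+\int e(e-P_Ne)\,d\nu\le\big(\sqrt2A+\sqrt{3/2}\,\delta\big)\|e\|_\nu.$$
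So $A^2\ge\|e\|_\nu^2/4-3\delta^2/4$, and the claim follows. ∎

**Proof of the upper bound in part 3.** Let $m=\lfloor n/2\rfloor$, $r=n^{-e_3}$ and $L=Cr^{-p}$. Then $L\asymp n^{(p+2s)/(1+p+s)}$, and this exponent is smaller than one. Let $\hat h$ be the empirical minimizer on $m$ points. Theorem 2.1, applied at the scale $\gamma+r$, gives
$$\mathbb E\,\mathcal E_{T,\nu}(\hat h)\le16L\|\xi\|_\nu^2/m+Cr .$$
Set $N=\lfloor m^2/(3072L)\rfloor\ge m$ and $t=m/(24N)$, so that $16L/m\le t/8\le CL/n$. Using $m$ further points, output
$$f=\hat h+tS_N(T-\hat h).$$
The function $e=T-\hat h$ satisfies $\|e\|_\nu^2=\|\xi\|_\nu^2+\mathcal E_{T,\nu}(\hat h)$ and $\|e-P_Ne\|^2\le4\lambda_{N+1}^s$. By Lemma 4.1,
$$\mathbb E\,\mathcal E_{T,\nu}(f)\le\mathbb E\,\mathcal E_{T,\nu}(\hat h)-\frac t8\|\xi\|_\nu^2+4t\lambda_{N+1}^s\le Cr+C\frac Ln\Big(\frac L{n^2}\Big)^{s/p}\le Cr.\qquad∎$$

For the lower bounds we let the high frequencies of the target act as noise. Denote by $V_q$ the space of real trigonometric polynomials with frequencies in $\{z:|z|_\infty\le q\}$. The next lemma uses a translation argument familiar from leverage bounds for exponential sums (see Erdélyi et al., 2020).

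**Lemma 4.2** *For any $n$ points and any $\phi_i\in V_q$, there is $g\in V_{3q}$ which agrees with $\phi_i$ at these points and satisfies $\|g\|^2\le2n/(2q+1)^d$.*

**Proof.** Write $\mathrm e_z$ for the character of frequency $z$. In the complexification of $V_q$, let $\Pi$ be the orthogonal projection whose kernel consists of the polynomials vanishing at the points. Since $\operatorname{tr}\Pi\le n$, some $z'$ with $|z'|_\infty\le q$ has $\|\Pi\mathrm e_{z'}\|^2\le n/(2q+1)^d$. For $|z|_\infty\le q$, the function $\mathrm e_{z-z'}\Pi\mathrm e_{z'}$ has the same norm, has frequencies bounded by $3q$, and agrees with $\mathrm e_z$ at the points. Take its real or imaginary part, multiplied by $\sqrt2$ if $z\ne0$. ∎

**Proof of the lower bounds in parts 2 and 3.** It is enough to consider $\nu=\mu$. Clipping does not increase the loss for targets in $\mathcal T^s$, so we may assume that the output satisfies $|f|\le1$ on all inputs.

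*The prior.* Let $I\subset J$ index the eigenfunctions in $V_{q_0}$ and $V_{3q}$, where $q_0\le q$, and put $k=|I|$ and $N=|J|$. They will be chosen so that
$$n^c\le k=o(n),\qquad8\cdot3^dn\le N\le Cn^2,\qquad nN^{s/p}\le c_0k^{1+1/p}, \tag{4.2}$$
with $c_0$ a small constant. Set
$$v=\frac{\min_{i\in I}\lambda_i}{4k}\asymp k^{-1-1/p},\qquad w=\frac{8\cdot3^dn}Nv\le v .$$
Let $v_i=v$ on $I$ and $v_i=w$ on $J\setminus I$. With independent standard Gaussian variables $g_i$, put
$$T=\sum_{i\in J}\sqrt{v_i}\,g_i\phi_i=U+W,$$
where $U$ is the part indexed by $I$.

With probability at least $1-2e^{-ck}$, we have $\sum_Ig_i^2\le2k$ and $\sum_Jg_i^2\le2N$. In that case $\|U\|_K^2\le1/2$, and by (4.2),
$$\sum_Jv_ig_i^2/\lambda_i^s\le\tfrac12+CvnN^{s/p}\le1 .$$
Moreover, each $T(x)$ has variance at most $2(kv+Nw)\le n^{-c}$. By Bernstein's inequality for trigonometric polynomials, $\|T\|_\infty$ is at most twice the maximum of $|T|$ on a grid of $CN$ points. A union bound shows that the event $\mathcal G=\{T\in\mathcal T^s,\ U\in H_K\}$ fails with probability at most $\exp(-n^c)$.

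Put $D=\|f-T\|^2-\|W\|^2$. On $\mathcal G$ the excess loss is at least $D$, and always $D\le(1+\|T\|)^2$. By the Cauchy–Schwarz inequality, the complement of $\mathcal G$ contributes at most $C\exp(-n^c/2)$ to $\mathbb ED$. So if we show that $\mathbb ED\ge kv/2$, the minimax excess loss is at least $ck^{-1/p}$.

*The posterior.* Condition on the sample points. The labels reveal exactly $\Pi g$, where $g=(g_i)$ and $\Pi$ is now the orthogonal projection of $\mathbb R^J$ onto the span of the vectors $(\sqrt{v_i}\phi_i(X_l))_{i\in J}$, $l\le n$. The posterior mean $\bar T=\bar U+\bar W$ therefore has $i$-th coefficient $\bar T_i$ of variance $v_i\Pi_{ii}$.

The entry $\Pi_{ii}$ is the least value of $|y|^2$ among the $y$ for which $\sum_j\sqrt{v_j}y_j\phi_j$ agrees with $\sqrt{v_i}\phi_i$ on the sample. By Lemma 4.2 and $N\le3^d(2q+1)^d$, for $i\in I$,
$$\Pi_{ii}\le\frac vw\cdot\frac{2\cdot3^dn}N=\frac14 .$$
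Together with $\operatorname{tr}\Pi\le n$ and $\sum_{i\notin I}\lambda_i\le Ck^{1-1/p}\le Ck^2v$, this gives
$$\mathbb E\|\bar U\|^2\le\frac{kv}4,\qquad\mathbb E\|\bar W\|^2\le wn,\qquad\mathbb E\sum_{i\notin I}\lambda_i\bar T_i^2\le Cwk^2v .$$
Expanding the square in $D$,
$$\mathbb ED=kv-\mathbb E\big(2\langle f,\bar T\rangle-\|f\|^2\big). \tag{4.3}$$

*Proper learners.* For $f\in H_K$,
$$2\langle f,\bar T\rangle-\|f\|^2\le\|\bar U\|^2+2\Big(\sum_{i\notin I}\lambda_i\bar T_i^2\Big)^{1/2}.$$
So $\mathbb ED\ge kv(3/4-C\sqrt{n/N})$. Choose $N\asymp n$ large enough for this to be at least $kv/2$. Then choose $k\asymp n^{(p+s)/(1+p)}$ large enough for (4.2); note that $k=o(n)$ because $s<1$. This gives the lower bound $ck^{-1/p}\asymp n^{-e_2}$.

*Arbitrary learners.* In general $2\langle f,\bar T\rangle-\|f\|^2\le\|\bar T\|^2$, so (4.3) gives $\mathbb ED\ge3kv/4-wn$. This is at least $kv/2$ once $N\ge32\cdot3^dn^2/k$. With such an $N\asymp n^2/k$, the last condition in (4.2) becomes $k^{1+p+s}\ge Cn^{p+2s}$. We may thus take $k\asymp n^{(p+2s)/(1+p+s)}=o(n)$, which gives the lower bound $ck^{-1/p}\asymp n^{-e_3}$. ∎
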